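# Optimizing Scoring Rules for Priority Allocation: Tight Conditional Bounds with Many Recipient Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority allocates $J$ resource types among $I$ recipient types by priority, using a linear scoring rule of its choice. Gilmour, Jaillet, and Trichakis proved that maximizing reward is NP-hard and gave a heuristic with approximation ratio $J-1$. We give matching upper and conditional lower bounds when $I$ grows with $J$, in a range that includes $2^{(\log J)^\delta}\le I\le J$ for every fixed $0<\delta<1$. The ratio $O(J\log I/\log J)$ is attainable in polynomial time. No ratio of smaller order is attainable if satisfiability of polynomial-size circuits with $n$ inputs requires randomized time $2^{\Omega(n)}$. If no constant saving in the exponent of $2^n$ is possible, we also determine the leading constant for $I=J^{o(1)}$. The best ratio in randomized time $O(J^a)$, with $a>1$, is then $J\log I/(a\log J)$ up to a factor arbitrarily close to one, on instances whose number of properties and bit lengths are at most $I$. For unrestricted $I$, no deterministic polynomial-time algorithm has a computable ratio $o(J)$ unless $\mathrm{FPT}=\mathrm{W[P]}$.

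## 1. Introduction

Organs, public housing and other scarce goods are often distributed through a points system. A published formula scores every candidate, and each resource goes to the candidate who scores highest. The designer controls the outcome only through the weights in the formula, and one set of weights must serve every type of resource.

Gilmour, Jaillet, and Trichakis (n.d.) formulate the choice of weights as an optimization problem. They prove it NP-hard by a reduction from the maximum feasible subsystem problem (MAX-FLS), and show that a lookahead heuristic approximates it within a factor of $J-1$. They leave open whether it has approximation guarantees and hardness bounds comparable to those known for MAX-FLS.

This paper asks how much of the optimal reward can be guaranteed within a given computing budget. One simple strategy is to pick a few resource types, optimize for them by enumeration, and ignore the rest. When there are many recipient types, we show that this strategy is optimal in the worst case, under assumptions on the complexity of circuit satisfiability.

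### 1.1. Contributions

Section 2 states the problem and the complexity assumptions. Section 3 describes the window heuristic, which enumerates $I^g$ partial allocations for each window of $g$ resource types and has ratio $J/g$.

Section 4 contains the main results. Proposition 2 strengthens NP-hardness to an unconditional randomized gap reduction. For $I,J\le 2^n$ with $I$ above a subexponential threshold, it turns a circuit with $n$ inputs into an instance with rewards in $\{0,1\}$. The optimal reward is $J$ if the circuit is satisfiable and below $(1+o(1))n/\log I$ otherwise. Proposition 3 deduces the conditional threshold $J\log I/\log J$ and, for $I=J^{o(1)}$, its leading constant. Propositions 4 to 6 treat a weaker assumption, fixed $J$, and ratios that depend on $J$ alone.

Section 5 discusses the limits of these results. In particular, we do not determine the best ratio for bounded $I\ge3$. Proofs are in the appendices.

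### 1.2. Related Literature

The closest earlier bounds concern systems of linear relations. Amaldi and Kann (1995) study the approximability of several versions of MAX-FLS. For systems of $J$ equations over the rationals, Feige and Reichman (2006) exclude the ratio $J^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their bound transfers to priority allocation with normalized weights (Example 1), and it is the strongest published bound we know for this problem. Our bounds remove the slack of $J^\varepsilon$, but use stronger assumptions and more recipient types. Halldórsson (2000) obtains ratios of order $J/\log J$ for hereditary subset problems by searching small groups exhaustively. The window heuristic is an adaptation of his method.

A second line of work studies approximation within a prescribed running time. Chalermsook et al. (2017) show that enumeration is essentially optimal for approximating several parameterized problems, starting from a hypothesis that already contains a gap. Karthik, Laekhanukit, and Manurangsi (2019) create gaps using error-correcting codes, and the proof of Proposition 6 follows that pattern. Lin and Zheng (2026) use list-recoverable codes to create gaps for parameterized set cover. Our use of random sets and a union bound is in the tradition of Berman and Schnitger (1992).

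The central step of our reduction has two further sources. Barto and Kozik (2022) and Guruswami, Ren, and Sandeep (2024) show that short, consistent lists of assignments to tuples of variables force satisfiability. We need this conclusion when short lists are given only for the individual symbols of an encoding of rate $1-o(1)$. To obtain it we use an idea from the decoding of tensor codes by Gopalan, Guruswami, and Raghavendra (2011) and Hemenway, Ron-Zewi, and Wootters (2017): the values on a small random subgrid select one codeword. We carry out that argument inside the relaxation of Sherali and Adams (1990).

## 2. Priority Allocation with a Scoring Rule

An instance has $I$ recipient types, $J$ resource types and $K$ properties. Each pair $(i,j)$ has a property vector $\mathbf f_{ij}\in\mathbb Q^K$ and a rational reward $r_{ij}\ge0$. A rule $\mathbf w\in\mathbb R^K$ gives the scores $s_{ij}=\mathbf w^\intercal\mathbf f_{ij}$. As in Gilmour et al., each resource type goes to a top-scoring recipient type, with ties resolved in favor of the larger reward. Resource type $j$ therefore earns

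$$v_j(\mathbf w)=\max\{r_{ij}: s_{ij}\ge s_{i'j}\text{ for all }i'\}.$$

**Problem 1** (Priority Allocation)**.**

$$z^*=\max_{\mathbf w\neq\mathbf 0}\ \sum_{j=1}^J v_j(\mathbf w).$$

Every such instance arises in their fluid model. Resource arrival rates of $1$ and recipient arrival rates of $J$ satisfy its scarcity assumption.

Logarithms are to base 2, and $N$ denotes the length of the input.

**Definition 1** (Approximation Ratio)**.** *An algorithm has ratio $\rho$ if it returns a number $z\in[z^*/\rho,\,z^*]$. A randomized algorithm must do so with probability at least $2/3$.*

Our algorithms also return a rule earning at least $z$. Our lower bounds apply even if no rule is returned.

**Example 1.** Consider linear equations $\mathbf a_j^\intercal\mathbf x=b_j$ for $j\in[J]$. Write $\mathbf w=(\mathbf x,x_0)$ and impose the normalization $\mathbf e^\intercal\mathbf w=1$ from the mixed-integer formulation of Gilmour et al., where $\mathbf e$ is the all-ones vector. For resource type $j$, use one recipient type with score $0$ and reward $1$, and two with scores $\pm(\mathbf a_j^\intercal\mathbf x-b_j\mathbf e^\intercal\mathbf w)$ and reward $0$. The total reward is the number of satisfied equations. Our reductions likewise use unrewarded recipient types to impose constraints on the rule.

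### 2.1. The Number of Recipient Types

**Definition 2** (Admissible Growth)**.** *An integer function $I(J)$ is admissible if it is computable in time polynomial in $\log J$ and, for all large $J$,*

$$I(J)\le J\qquad\text{and}\qquad\log\log I(J)\ge(\log\log J)^{3/4}.$$

*Its exponent is $\kappa=\limsup_{J\to\infty}\log I(J)/\log J$. An instance follows $I(\cdot)$ if $I=I(J)$, $K\le I$, and each number in the instance has at most $I$ bits.*

Suitably rounded versions of $J^\delta$ and $2^{(\log J)^\delta}$ are admissible for rational $0<\delta<1$, as is $I=J$. The condition $\kappa=0$ means $I=J^{o(1)}$.

### 2.2. Complexity Assumptions

All circuits are Boolean and have fan-in at most two.

**Definition 3** (Satisfiability Exponent)**.** *Let $\sigma^*$ be the infimum of all $\sigma>0$ with the following property. For every fixed $d$, a bounded-error randomized algorithm decides the satisfiability of circuits with $n$ inputs and at most $n^d$ gates in time $O(2^{\sigma n})$.*

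Exhaustive search gives $\sigma^*\le1$. The statements $\sigma^*>0$ and $\sigma^*=1$ are the randomized circuit versions of the exponential time hypothesis and its strong form.

The better-known versions for formulas of bounded clause width were reported refuted in 2026 (see MIT Hardness Group, 2026), and we do not use them. We know of no algorithm showing that $\sigma^*<1$. Our main lower bound is stated in terms of $\sigma^*$, so it is valid whatever the value of this constant.

## 3. The Window Heuristic

Fix $1\le g\le J$. A *window* is a set of $g$ cyclically consecutive resource types. To *search* a set $G$ of resource types, consider every choice of recipient types $(i_j)_{j\in G}$ and test whether some nonzero rule makes all of them top-scoring:

$$\mathbf w^\intercal(\mathbf f_{i_jj}-\mathbf f_{ij})\ge0\qquad\forall i\in[I],\ j\in G.$$

The system is homogeneous, so the test takes $2K$ linear programs, one for each normalization $w_k=\pm1$. A choice that passes has value $\sum_{j\in G}r_{i_jj}$. The heuristic returns the largest value it finds, together with a corresponding rule.

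### 3.1. Analysis

**Proposition 1** (Window Bound)**.** *Searching all windows gives ratio $J/g$. For $0<\varepsilon<1$, searching all single resource types and $\lceil2g/\varepsilon\rceil$ independent random windows gives a randomized algorithm with ratio $J/((1-\varepsilon)g)$.*

The proof, in Appendix A, is an averaging argument.

## 4. Complexity of Approximation

Searching one window distinguishes $z^*=J$ from $z^*<g$ when rewards lie in $\{0,1\}$, and it takes about $I^g$ steps. The next result shows that this distinction can encode the satisfiability of a circuit with almost $g\log I$ inputs. Its proof is in Appendices B and C.

**Proposition 2** (Gap Reduction)**.** *There is a randomized algorithm with the following behavior for all large $n$. Its input is a circuit $\Gamma$ with $n$ inputs and at most $n^{\log n}$ gates, together with positive integers $I,J\le2^n$ such that $\log\log I\ge(\log n)^{2/3}$.*

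*In time $J\cdot I^{1+o(1)}$ it outputs an instance with $I$ recipient types, $J$ resource types and $K=I^{o(1)}$ properties. Rewards lie in $\{0,1\}$, and property values are integers in $[-K,K]$. With probability $1-o(1)$:*

1. *if $\Gamma$ is satisfiable, then $z^*=J$;*
2. *if $\Gamma$ is unsatisfiable, then $z^*<(1+o(1))\,n/\log I$.*

*The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $\Gamma$, $I$ and $J$.*

### 4.1. The Approximation Threshold

Combining the two propositions gives our main result.

**Proposition 3** (Approximation Threshold)**.** *Let $I(\cdot)$ be admissible with exponent $\kappa$. Consider the instances that follow $I(\cdot)$, with $J$ sufficiently large.*

1. *A deterministic polynomial-time algorithm has ratio $2J\log I/\log J$.*
2. *If $\kappa=0$, then for all fixed $a>1$ and $\varepsilon>0$, a randomized algorithm running in time $O(J^a)$ has ratio*
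$$(1+\varepsilon)\,\frac{J\log I}{a\log J}.$$
3. *For all fixed $a>1+\kappa$ and $0<\sigma<\sigma^*$, no randomized algorithm running in time $O(J^a)$ has ratio*
$$\sigma\,\frac{J\log I}{a\log J},$$
*even when rewards lie in $\{0,1\}$.*

These instances have length polynomial in $J$. So if $\sigma^*>0$, no polynomial-time algorithm has ratio $o(J\log I/\log J)$, and part 1 has the optimal order. If $\sigma^*=1$ and $\kappa=0$, parts 2 and 3 agree in the leading constant as well.

Much of the lower bound survives even if $\sigma^*=0$.

**Proposition 4** (A Weaker Assumption)**.** *Let $I(\cdot)$ be admissible and $\varepsilon>0$. Suppose a randomized polynomial-time algorithm has ratio $J\log I/(\log J)^{1+\varepsilon}$ on the instances that follow $I(\cdot)$, for all large $J$. Then, for some $\theta<1$, satisfiability of polynomial-size circuits with $n$ inputs can be decided in randomized time $2^{O(n^\theta)}$.*

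The conclusion would refute the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990). That hypothesis excludes such running times for CNF formulas of length $n$.

### 4.2. Few Resource Types

The reduction also applies when $J$ is a constant.

**Proposition 5** (Fixed Number of Resource Types)**.** *Fix integers $2\le g\le J$ and a constant $1\le c<\sigma^*g$. No randomized algorithm running in time $O(N^c)$ has a ratio smaller than $J/(g-1)$ on all instances with $J$ resource types.*

For example, if $\sigma^*=1$ and $J\ge2$, exact optimization is impossible in time $O(N^{J-\varepsilon})$ for any $\varepsilon>0$. Propositions 3 to 5 are proved in Appendix D.

A simpler, deterministic reduction addresses ratios that depend on $J$ alone.

**Proposition 6** (No Sublinear Ratio)**.** *Let $f$ and $\rho$ be computable functions with positive rational values, and let $\rho(J)=o(J)$. If a deterministic algorithm running in time $f(J)N^{O(1)}$ has ratio $\rho(J)$ on all instances, then $\mathrm{FPT}=\mathrm{W[P]}$, and in particular $\mathrm{FPT}=\mathrm{W[1]}$.*

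The proof is in Appendix E. Unless these classes coincide, the linear dependence on $J$ in the lookahead guarantee cannot be avoided.

All of our lower bounds persist if the rule must be nonnegative or satisfy $\mathbf e^\intercal\mathbf w=1$. The rule used for a satisfiable circuit is nonnegative and can be rescaled, while the bound for an unsatisfiable circuit covers every nonzero rule. Appendix F shows that the lower bounds also hold under any other way of breaking ties.

### 4.3. Outline of the Reduction

The inputs of the circuit are encoded in $P$ registers of $b$ bits each, where $Pb=(1+o(1))n$. Unrewarded recipient types force any rule that earns a reward to describe locally consistent distributions over the values of these registers. A satisfying assignment gives a rule that uses one value per register. If the circuit is unsatisfiable, every such rule must use more than $n^3$ register-value pairs.

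Each rewarded recipient type forbids a random set of pairs. We choose the density so that $P$ given pairs avoid the set with probability slightly above $1/I$. A satisfying assignment then finds a rewarded recipient type for every resource type.

In the unsatisfiable case, each reward leaves only a fraction of about $I^{-1/P}$ of the pairs available. After slightly more than $Pb/\log I$ rewards, too few pairs remain.

## 5. Discussion and Conclusions

For admissible growth of $I$, and assuming $\sigma^*>0$, the best polynomial-time ratio for priority allocation has order $J\log I/\log J$. If $\sigma^*=1$ and $I=J^{o(1)}$, the window heuristic also has the best leading constant for each time budget $J^a$ with $a>1$. The difficulty is present even when a single rule gives every resource type its largest reward.

Some lower limit on $I$ is necessary. When $I=2$, the better recipient type for each resource is top-scoring under $\mathbf w$ or under $-\mathbf w$, so one of these two rules earns half the optimum. Our results do not determine the ratio between $I=3$ and the limit in Definition 2.

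The hard instances also use a growing number of properties. They leave room for better guarantees when $K$ is small or the rewards are nearly linear in the properties.

## A. Window Optimality Bound

*Proof of Proposition 1.* Under the returned rule, each chosen type $i_j$ is top-scoring, so $v_j(\mathbf w)\ge r_{i_jj}$. All other rewards are nonnegative. The rule therefore earns at least the returned value.

Let $\mathbf w^*$ be optimal and put $\bar z=gz^*/J$. Searching $G$ finds a value of at least $X_G=\sum_{j\in G}v_j(\mathbf w^*)$. For a window with a uniformly random starting point, $X_G$ has mean $\bar z$. This proves the first claim.

If some $v_j(\mathbf w^*)\ge\bar z$, searching the single resource types suffices for the second claim. Otherwise $\bar z>0$ and $X_G\le g\bar z$ for every window. Hence

$$\bar z\le(1-\varepsilon)\bar z+g\bar z\,\Pr[X_G\ge(1-\varepsilon)\bar z].$$

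Each random window succeeds with probability at least $\varepsilon/g$. All of them fail with probability at most $e^{-2}<1/3$. □

## B. From Circuits to Scoring Rules

A *constraint system* for a circuit $\Gamma$ has a set $V$ of variables of two kinds. The *wires* are the inputs and gates of $\Gamma$, and they take values in $\{0,1\}$. The *registers* take values that are bit strings of a fixed length. Some registers are designated *storage registers*, and each input of $\Gamma$ is assigned its own bit in one of them.

The constraints say that each input equals its assigned bit, each gate is computed correctly, and the output is $1$. There may be further constraints among the registers, each involving at least two of them.

A partial assignment is *legal* if it satisfies every constraint whose variables all lie in its domain. An *item* is an assignment to a single register. Every item is legal.

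Fix a level $t\ge3$. The rule $\mathbf w$ has one coordinate $w_\alpha$ for each legal assignment $\alpha$ to at most $t$ variables, including the empty assignment $\varnothing$. Let $K$ be the number of coordinates. Let $\mathcal K$ be the cone defined by $\mathbf w\ge\mathbf0$ and the equations

$$w_\alpha-\sum_{\alpha'}w_{\alpha'}=0.\tag{1}$$

There is one equation for each legal $\alpha$ on fewer than $t$ variables and each variable $v$ outside its domain. The sum runs over the legal extensions of $\alpha$ that add exactly $v$. The number $E$ of equations satisfies $1\le E\le K|V|$.

For a nonzero $\mathbf w\in\mathcal K$, call $\alpha$ *live* if $w_\alpha>0$. Applying (1) one variable at a time gives two facts:

- Every restriction of a live assignment is live. In particular, $\varnothing$ is live.
- A live assignment extends to a live assignment on any larger set of at most $t$ variables.

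A solution $y$ of the whole system gives a nonzero point $\mathbf w^y\in\mathcal K$, with $w^y_\alpha=1$ if $\alpha$ is a restriction of $y$ and $w^y_\alpha=0$ otherwise. This point has one live item per register.

Say that a live assignment $\alpha_0$ *pins* a variable $v$ if all live extensions of $\alpha_0$ that assign $v$ give it the same value.

**Lemma 1.** *Let $\mathbf w\in\mathcal K$ be nonzero. If a live assignment $\alpha_0$ on at most $t-3$ variables pins every storage register, then $\Gamma$ is satisfiable.*

*Proof.* Let $T_0$ be the domain of $\alpha_0$. Every variable is assigned by some live extension of $\alpha_0$.

Process the wires in topological order. The constraint defining a wire $v$ expresses it as a function of at most two variables already known to be pinned. Take any live extension of $\alpha_0$ that assigns $v$. Restrict it to $T_0\cup\{v\}$, and then extend it to those variables. The result is legal, so $v$ has the value computed from their pinned values. Thus $v$ is pinned.

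The pinned values form a correct evaluation of $\Gamma$. The output is $1$, because every legal assignment to it has that value. □

Now suppose we are given a set $B_{ij}$ of items for each $i\in[I_0]$ and $j\in[J]$. Define an instance with $I=I_0+K+2E$ recipient types, whose scores for resource type $j$ are as follows.

| Recipient types | Score | Reward |
|---|---|---|
| one for each $i\in[I_0]$ | $-\sum_{\alpha\in B_{ij}}w_\alpha$ | $1$ |
| one for each coordinate $\alpha$ | $-Kw_\alpha$ | $0$ |
| two for each equation (1) | its left-hand side, with each sign | $0$ |

Every score is linear in $\mathbf w$ with integer coefficients in $[-K,K]$. These coefficients are the property vectors.

**Lemma 2.** *For $\mathbf w\ne\mathbf0$, we have $v_j(\mathbf w)=1$ if and only if $\mathbf w\in\mathcal K$ and, for some $i\in[I_0]$, the set $B_{ij}$ contains no live item.*

*Proof.* If the condition holds, type $i$ scores zero and no type scores more.

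Conversely, let a rewarded type $i$ be top-scoring. Suppose the smallest coordinate of $\mathbf w$ is $-\xi<0$. Then an unrewarded type scores $K\xi$, while type $i$ scores at most $|B_{ij}|\xi\le(K-1)\xi$. This is a contradiction, so $\mathbf w\ge\mathbf0$.

It follows that type $i$ scores at most zero. Both signs of each left-hand side in (1) are then at most zero, so all the equations hold. Some unrewarded type therefore scores zero, and type $i$ must also score zero. Hence $B_{ij}$ contains no live item. □

## C. The Gap Reduction

Throughout this appendix $n$ is sufficiently large. Set

$$m=\lceil\sqrt{\log n}\,\rceil,\qquad b=\lceil\log^3n\rceil,\qquad q=2^b,\qquad R=n^3,$$

$$L=\lceil(n/b)^{1/m}\rceil,\qquad H=\lceil L/\log n\rceil,\qquad D=L+2H,\qquad P=D^m.$$

We have $\log L=(1+o(1))\sqrt{\log n}$, and so $D=(n/b)^{1/m}(1+O(1/\log n))$. Consequently

$$n\le bL^m\le bP\le(1+o(1))n,\qquad P\le n,\qquad D\le2H\log n.\tag{2}$$

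Also $q\ge\max(D,R)$. We identify the field $\mathbb F_q$ with $\{0,1\}^b$.

### C.1. A Short Code

Encode $x\in\mathbb F_q^L$ as a *codeword* in $\mathbb F_q^D$ with three parts:

- The first $L$ symbols are $x$, regarded as the values of a polynomial of degree less than $L$ at $L$ fixed points.
- The next $H$ symbols are the values of that polynomial at $H$ further points.
- The last $H$ symbols are $h_1(x),\dots,h_H(x)$, where the $h_k:\mathbb F_q^L\to\mathbb F_q$ are independent uniformly random functions.

**Lemma 3.** *Distinct codewords differ in at least a fraction $1/(2\log n)$ of their positions. With probability at least $1-1/q$, every product $S_1\times\dots\times S_D$ of sets of size at most $R$ contains at most $n^4$ codewords.*

*Proof.* Distinct polynomials of degree less than $L$ agree at fewer than $L$ points. The codewords thus differ in more than $H$ positions, and (2) gives the first claim.

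For the second claim, ignore the middle $H$ positions and enlarge the other sets to size exactly $R$. There are at most $q^{R(L+H)}\le q^{2Hn^3\log n}$ choices for these sets.

Fix one choice. There are $R^L$ candidates for $x$. Independently, each has its last $H$ symbols in the prescribed sets with probability $(R/q)^H$. Since

$$(L+H)\log R\le6H\log^2n\le bH/2,$$

the probability that at least $n^4$ candidates pass is at most

$$\left(R^L(R/q)^H\right)^{n^4}\le q^{-Hn^4/2}.$$

The union bound gives a failure probability of at most $q^{2Hn^3\log n-Hn^4/2}\le1/q$. □

Call the code *good* if the second conclusion of Lemma 3 holds.

### C.2. The Constraint System

Use one register with values in $\mathbb F_q$ for each point of $[D]^m$. The storage registers are those in $[L]^m$. By (2), they have enough bits for the inputs of $\Gamma$.

For $k\in[m]$, a *line of stage $k$* is a set

$$\{(u_1,\dots,u_{k-1},c,u_{k+1},\dots,u_m):c\in[D]\},$$

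where $u_1,\dots,u_{k-1}\in[D]$ and $u_{k+1},\dots,u_m\in[L]$. For every line, add the constraint that its values, ordered by $c$, form a codeword.

Every assignment to the storage registers extends to one that satisfies all line constraints. Indeed, the lines of stage $k$ partition $[D]^k\times[L]^{m-k}$. Each meets $[D]^{k-1}\times[L]^{m-k+1}$ in exactly its first $L$ points. We can therefore encode the lines stage by stage without overwriting a value. This does not require the code to be linear. It follows that the system has a solution whenever $\Gamma$ is satisfiable.

Take the level $t=b^m+D$. Since $|V|\le2n+n^{\log n}$ and $K\le(q|V|+1)^t$,

$$\log K\le2^{O(\sqrt{\log n}\,\log\log n)}=o(\log I).\tag{3}$$

The last step uses $\log I\ge2^{(\log n)^{2/3}}$. The quantities $|V|$, $E$ and $q^L$ are likewise $I^{o(1)}$. Thus the code can be tabulated, and the cone written down, in time $I^{o(1)}$.

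**Lemma 4.** *If the code is good and $\Gamma$ is unsatisfiable, then every nonzero $\mathbf w\in\mathcal K$ has more than $R$ live items.*

*Proof.* Suppose $\mathbf w$ has at most $R$ live items. A live assignment to a line is a codeword, and each of its symbols gives a live item. Each line therefore has at most $n^4$ live assignments. There are at most $mP\le n^2$ lines, so there are at most $n^{10}$ pairs of distinct live assignments to a common line.

Draw $b$ positions independently and uniformly from $[D]$. By Lemma 3, a given pair agrees on all of them with probability at most

$$\exp(-b/(2\log n))<n^{-10}.$$

Hence there is a set $C\subseteq[D]$ with $1\le|C|\le b$ such that, on every line, live assignments that agree in the positions $C$ are equal.

Let $T_0=C^m$, so that $|T_0|\le t-D\le t-3$. Choose a live assignment $\alpha_0$ on $T_0$. We show that $\alpha_0$ pins every register in $C^k\times[L]^{m-k}$, by downward induction on $k$. The case $k=m$ is immediate.

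Assume the claim for some $k\ge1$, and let $u\in C^{k-1}\times[L]^{m-k+1}$. Let $\Lambda$ be the line of stage $k$ through $u$. The points of $\Lambda$ in positions $C$ lie in $C^k\times[L]^{m-k}$, so they are pinned.

Take two live extensions of $\alpha_0$ that assign $u$. Restrict each to $T_0\cup\{u\}$, and then extend each to a live assignment on $T_0\cup\Lambda$. This is possible because $|T_0\cup\Lambda|\le t$. Their restrictions to $\Lambda$ are live and agree in the positions $C$, so they are equal. In particular they agree at $u$, which completes the induction.

At $k=0$, every storage register is pinned. Lemma 1 shows that $\Gamma$ is satisfiable, a contradiction. □

### C.3. The Rewarded Recipient Types

*Proof of Proposition 2.* Put $I_0=I-K-2E$. By (3) and $E\le K|V|$, we have $I_0\ge I/2$. Choose a multiple $p\in[0,1]$ of $2^{-n}$ such that

$$\frac{4n}{I}\le(1-p)^P\le\frac{8n}{I}.\tag{4}$$

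Such a value exists because $8n/I<1$, and a step of $2^{-n}$ in $p$ changes $(1-p)^P$ by at most $P2^{-n}\le n/I$. Binary search finds it in time polynomial in $n$.

For every $i\in[I_0]$ and $j\in[J]$, put each of the $Pq$ items into $B_{ij}$ independently with probability $p$. These choices are independent of the code. Output the instance of Lemma 2. The construction takes time $J\cdot I^{1+o(1)}$.

*The satisfiable case.* Fix the code and a solution $y$ of the constraint system. The rule $\mathbf w^y$ has $P$ live items. By (4), each $B_{ij}$ avoids all of them with probability at least $4n/I$. The probability that some resource type has no such set is at most

$$J(1-4n/I)^{I/2}\le2^ne^{-2n}.$$

Outside this event, Lemma 2 gives $z^*=J$.

*The unsatisfiable case.* Suppose the code is good, and define

$$\ell=\log I-\log(8n),\qquad\gamma=\frac{P(b+\log P+1)}{\ell-1},\qquad g=\lceil\gamma\rceil.$$

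We have $\log P=o(b)$ and $\log n=o(\log I)$. Together with (2), these give $\gamma=(1+o(1))n/\log I$.

Suppose $z^*\ge\gamma$. Since $z^*$ is an integer, $z^*\ge g$. By Lemmas 2 and 4, there are then $R$ items and $g$ distinct pairs $(i,j)$ such that none of the $g$ sets $B_{ij}$ contains any of these items.

By (4), $1-p\le2^{-\ell/P}$. Also $IJ\le2^{2n}\le2^{R/P}$. A union bound over the items and the pairs shows that this event has probability at most

$$(Pq)^R(IJ)^g(1-p)^{Rg}\le2^{R(b+\log P)}\,2^{-(\ell-1)Rg/P}\le2^{-R}.$$

The last inequality uses $g\ge\gamma$. Therefore $z^*<\gamma$ with probability at least $1-1/q-2^{-R}$. □

## D. Consequences of the Gap

*Proof of Proposition 3.* For part 1, search all windows with $g=\lfloor\log J/\log I\rfloor$. Since $I\le J$, we have $g\ge\log J/(2\log I)$. Also $I^g\le J$, so the running time is polynomial.

For part 2, fix rationals $1<a'<a$ and $0<\varepsilon'<1$, and put $g=\lfloor a'\log J/\log I\rfloor$. Because $\kappa=0$, we have $g\to\infty$, and $g\le J$ for large $J$. Run the randomized heuristic with parameter $\varepsilon'$. Each linear program has size $J^{o(1)}$, so the total time is

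$$J^{1+o(1)}+J^{a'+o(1)}=O(J^a).$$

The ratio is $J/((1-\varepsilon')g)$. This meets the stated bound when $a'$ is close enough to $a$ and $\varepsilon'$ is small enough.

For part 3, suppose such an algorithm exists. Choose rationals $c$ and $\tau$ with

$$\sigma<ac<\sigma^*,\qquad1<\tau<ac/\sigma.$$

Given a circuit with $n$ inputs and at most $n^d$ gates, set $J=2^{\lfloor cn\rfloor}$ and $I=I(J)$. Since $c<1$, we have $I\le J\le2^n$. For large $n$, admissibility gives

$$\log\log I\ge(\log\lfloor cn\rfloor)^{3/4}\ge(\log n)^{2/3}.$$

Proposition 2 applies, and its output follows $I(\cdot)$. Run the algorithm on this output, and accept if the returned value is at least $\tau n/\lfloor\log I\rfloor$.

Suppose both the reduction and the algorithm succeed. For a satisfiable circuit, the returned value is at least

$$\frac{a\log J}{\sigma\log I}=\left(\frac{ac}{\sigma}-o(1)\right)\frac n{\log I},$$

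so we accept. For an unsatisfiable circuit, it is below $(1+o(1))n/\log I$, so we reject. The success probability is at least $2/3-o(1)$, and a constant number of repetitions raises it above $2/3$.

The reduction takes time at most $J^{1+\kappa+o(1)}=O(J^a)$. The total time is therefore at most $2^{(ac+o(1))n}$ for every fixed $d$. This contradicts $ac<\sigma^*$. □

*Proof of Proposition 4.* Choose a rational $\theta$ with $1/(1+\varepsilon)<\theta<1$. Set $J=2^{\lceil n^\theta\rceil}$ and $I=I(J)$. For large $n$ we have $I\le J\le2^n$ and

$$\log\log I\ge(\theta\log n)^{3/4}\ge(\log n)^{2/3},$$

so Proposition 2 applies.

For a satisfiable circuit, the algorithm returns at least $n^{\theta(1+\varepsilon)}/\log I$. For an unsatisfiable circuit, it returns less than $(1+o(1))n/\log I$. Each statement holds with probability at least $2/3-o(1)$. The threshold $2n/\lfloor\log I\rfloor$ separates the two cases, and the time is $J^{O(1)}=2^{O(n^\theta)}$. □

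*Proof of Proposition 5.* Choose a rational $\tau$ with $1<\tau<\sigma^*g/c$, and note that $\tau<g$. Apply Proposition 2 with the given $J$ and with $I=2^{\lceil\tau n/g\rceil}$.

With probability $1-o(1)$, a satisfiable circuit gives $z^*=J$ and an unsatisfiable one gives $z^*<(1+o(1))g/\tau$. In the latter case $z^*\le g-1$ for large $n$. Any ratio below $J/(g-1)$ distinguishes these outcomes.

The input length and the reduction time are $I^{1+o(1)}$. An algorithm as in the statement would decide satisfiability in time $2^{(c\tau/g+o(1))n}$. This contradicts $c\tau/g<\sigma^*$. □

## E. Hardness of Sublinear Ratios

We use the following standard fact (Flum & Grohe, 2006). Deciding whether a circuit has a satisfying assignment with exactly $k$ ones is $\mathrm{W[P]}$-complete with parameter $k$.

*Proof of Proposition 6.* Take such a circuit of size $S\ge2$, and assume $1\le k\le S$. Describing an assignment by the positions of its ones gives a circuit $\Gamma$ of size $S^{O(1)}$, whose inputs form $k$ blocks of $\lceil\log S\rceil$ bits. The circuit $\Gamma$ checks that the positions are valid and distinct and that the original circuit accepts.

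Compute $J\ge k$ with $J/\rho(J)\ge k$. This value depends only on $k$. Put

$$b=\big\lceil\lceil\log S\rceil/k\big\rceil+\lceil\log J\rceil,\qquad q=2^b.$$

Then $q\ge J$ and $q^k\le2S(4J)^k$.

Use $k$ storage registers of $kb$ bits, one for each block, with no further registers or constraints. Take the level $t=3$. Regard the value of a register as a polynomial of degree less than $k$ over $\mathbb F_q$, and fix distinct points $\xi_1,\dots,\xi_J\in\mathbb F_q$.

Index the rewarded recipient types by $\mathbf c\in\mathbb F_q^k$. Let $B_{\mathbf cj}$ consist of the items that give some register $u$ a polynomial $\pi$ with $\pi(\xi_j)\ne c_u$. The instance of Lemma 2 can be built in time polynomial in $S(4J)^k$.

If $\Gamma$ is satisfiable, let $y$ be a solution of the constraint system. For each $j$, the choice $c_u=y_u(\xi_j)$ gives a set with no live item under $\mathbf w^y$. Hence $z^*=J$.

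Conversely, suppose a rule earns at least $k$. By Lemma 2 it lies in $\mathcal K$, and every live polynomial of each register takes prescribed values at $k$ distinct points. Each register thus has exactly one live value. The empty assignment pins all registers, so $\Gamma$ is satisfiable by Lemma 1.

The assumed algorithm therefore returns at least $k$ exactly when $\Gamma$ is satisfiable. The total time is a computable function of $k$ times $S^{O(1)}$. □

## F. Removing the Dependence on Ties

In the instance of Lemma 2, add $\theta w_\varnothing$ to the score of every rewarded type, where $\theta=(K+1)^{-2K-2}$. This number has $O(K\log K)$ bits, so the size and time estimates used in Appendices D and E remain valid.

Whenever $\mathbf w^y$ earned a reward before the change, a rewarded type now scores $\theta>0$ and every unrewarded type scores at most zero. That reward is earned under any way of breaking ties.

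It remains to show that the optimum does not increase. Suppose $\mathbf w\ne\mathbf0$ earns rewards on a set $G$ of resource types in the new instance. Choose a top-scoring rewarded type for each $j\in G$. Comparing these types with all unrewarded types gives a system

$$A\mathbf w\le\theta w_\varnothing\mathbf e,$$

where $A$ has integer entries in $[-K,K]$. Any nonzero solution of $A\mathbf w\le\mathbf0$ earns all these rewards in the original instance.

If $w_\varnothing\le0$, the given rule is already such a solution. Otherwise, rescaling shows that the linear program

$$\min\{\tau:\ A\mathbf w\le\tau\mathbf e,\ w_\varnothing=1,\ \tau\ge0\}$$

has value at most $\theta$. A minimal face of its optimal set contains a point obtained by solving a nonsingular square subsystem of order at most $K+1$, with the remaining variables set to zero. By Cramer's rule, the optimal value is a fraction with denominator at most

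$$(K+1)!\,K^{K+1}<1/\theta.$$

The value must therefore be zero, which gives the required solution. □

## References

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, *147*(1–2), 181–210.

Barto, L., & Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA*.

Berman, P., & Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, *96*(1), 77–94.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., & Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proceedings of FOCS*.

Feige, U., & Reichman, D. (2006). On the hardness of approximating Max-Satisfy. *Information Processing Letters*, *97*(1), 31–35.

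Flum, J., & Grohe, M. (2006). *Parameterized complexity theory*. Springer.

Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization*. Manuscript, Operations Research Center, MIT.

Gopalan, P., Guruswami, V., & Raghavendra, P. (2011). List decoding tensor products and interleaved codes. *SIAM Journal on Computing*, *40*(5). arXiv:0811.4395.

Guruswami, V., Ren, X., & Sandeep, S. (2024). Baby PIH: Parameterized inapproximability of Min CSP. In *Proceedings of CCC*. arXiv:2310.16344.

Halldórsson, M. M. (2000). Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, *4*(1), 1–16.

Hemenway, B., Ron-Zewi, N., & Wootters, M. (2017). Local list recovery of high-rate tensor codes and applications. In *Proceedings of FOCS*. arXiv:1706.03383.

Karthik C. S., Laekhanukit, B., & Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. *Journal of the ACM*, *66*(5).

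Lin, B., & Zheng, X. (2026). Near-logarithmic inapproximability of parameterized set cover. *arXiv:2609.19623*.

MIT Hardness Group. (2026). ETH is dead, long live SH. *arXiv:2611.02650*.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, *3*(3), 411–430.

Stearns, R. E., & Hunt, H. B., III. (1990). Power indices and easier hard problems. *Mathematical Systems Theory*, *23*, 209–225.
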